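# The cost of a reusable model of a convex feasible region under Gaussian objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. proposed learning an ellipsoid from membership queries and reusing it in place of a chance-constrained region when the objective changes. We determine how far such reuse can go for convex bodies in $\mathbb R^d$ of polynomially bounded aspect ratio. Objectives are linear with standard Gaussian coefficients, and quality is the fraction of the expected optimum earned by feasible decisions. In the worst case over bodies, any fixed fraction requires $d^{2-o(1)}$ membership queries per objective, even with an arbitrary polynomial-size model of the body. This is essentially the cost of solving from scratch. For a fixed fraction below one, a model that needs no further queries takes $d^{\Theta(\log d)}$ bits and training queries. For origin-symmetric bodies, an ellipsoid learned in polynomial time earns a fraction $\Omega(1/\log d)$. No polynomial-size model improves on this worst-case order, even with $d^{2-\varepsilon}$ queries per objective.

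## I. INTRODUCTION

A distribution system operator solves closely related optimization problems every few minutes. With uncertain generation, the voltage limits become a joint chance constraint. It is easy to test a proposed set point against this constraint, but hard to describe the whole feasible region.

Li et al. [1] treat the test as an oracle and learn an ellipsoid from its answers. One of their main motives is that the learned region can be kept when the objective changes. Their query bound, $O(d^2\log(1/\tau))$ for accuracy $\tau$, assumes that the region is exactly an ellipsoid. For other regions their evidence is numerical. This leaves open whether a general convex region has a useful compact model at all, and whether an ellipsoid is a good choice of model.

We answer both questions in the worst case over polynomially conditioned convex bodies, for Gaussian linear objectives:

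- *Polynomial preprocessing saves almost no queries.* To earn a fixed fraction of the expected optimum, one needs $d^{2-o(1)}$ queries for each new objective, however the model was computed.
- *Quasi-polynomial preprocessing removes all queries.* The required size is $d^{\Theta(\log d)}$. We also find how the exponent depends on the fraction, up to a constant factor.
- *For symmetric regions, an ellipsoid is an optimal compact model.* Its guarantee, of order $1/\log d$, is the best possible with polynomial size and $d^{2-\varepsilon}$ queries per objective.

Section II states the problem and Section III defines the methods being compared. Section IV gives the training procedures and the theorems, and Section V concludes. The proofs are in the Appendix.

### A. Prior results

A single linear objective can be optimized with polynomially many membership queries [2], and in fact with $\tilde O(d^2)$ [3]. Vempala [4] recently proved a lower bound of $\Omega(d^2/\log^2 d)$, which holds even for estimating the optimal value. That bound allows no preprocessing. Its hard bodies are parallelepipeds, so one stored matrix answers all later objectives. From [4] and [5] we borrow the device of reporting the first violated inequality.

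Learned solution maps are widely used in power systems [6]. Pan et al. [7] trade stored solutions against online iterations in parametric convex programs. Our lower bound instead allows arbitrary stored information and counts feasibility queries.

Our upper bounds adapt known tools. They combine low-degree learning [8] with the smoothing behind Pisier's $K$-convexity inequality [9], in the form due to Bourgain and Milman (see [10]). Bourgain [11] showed that Pisier's logarithmic factor is sharp. His result limits linearization and does not concern general models.

The main new result is the lower bound. It uses Krivine's tensor embedding [12], Fisher information arguments from distributed estimation [13], [14], and a treatment of stored information in the spirit of presampling [15].

## II. PROBLEM SET-UP

### A. The feasible region

The region considered in [1] is

$$\{q:\ \Pr\{\underline v\le \mathbf Rp+\mathbf Xq+\epsilon\le\overline v\}\ge\alpha\},\tag{1}$$

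where $q$ and $p$ are reactive and active injections and $\epsilon$ is the voltage noise. If $\epsilon$ is log-concave, the region is convex [16]. If $\epsilon$ is Gaussian, as in the experiment of [1], it is also symmetric about the set point that centers the mean voltages.

We use no structure beyond convexity and, where stated, symmetry. Write $\mathbb B$ for the unit ball and $|\cdot|$ for the Euclidean or Frobenius norm.

**Assumption 1:** The region is a convex body $K$ with $\mathbb B\subseteq K\subseteq d^4\mathbb B$.

These bodies form the *general class*. Those with $K=-K$ form the *symmetric class*. Any fixed exponent larger than 4 changes only the constants.

### B. Changing objectives

For each new $c\sim N(0,I_d)$ we wish to maximize $c^\top q$ over $K$. Solving every instance exactly earns on average

$$w(K)=\mathbb E\max_{q\in K}c^\top q .$$

An infeasible decision is replaced by the origin and earns nothing. Our question is: *how much must be stored about $K$, and how much must still be asked online, to earn a given fraction of $w(K)$?*

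## III. THE LEARNING PROBLEM

**Oracle:** A query at $q$ reports exactly whether $q\in K$.

**Method:** A method with *memory* $B\ge1$ and $Q$ *online queries* has two stages. The first maps $K$ to a string $W$ of $B$ bits, with full knowledge of $K$ and unlimited computation. The second receives $W$ and $c$, makes at most $Q$ adaptive queries, and returns a decision $q$. The stages may share a random seed.

The method has *ratio* $\rho$ on a class if

$$\mathbb E\big[c^\top q\,\mathbf 1\{q\in K\}\big]\ge\rho\,w(K)\quad\text{for every $K$ in the class.}\tag{2}$$

The expectation is over $c$ and the seed. The definition covers fitted sets, neural networks and tables of solutions, followed by any repair step that uses the oracle. A model trained with $B$ queries has memory $B$, because the answers and the seed determine it.

## IV. QUERYING PROCEDURE

By [2, Sec. 4.3] and a slight contraction toward the origin, there is a deterministic solver $f$, using polynomial time and queries, such that

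$$f(c)\in K,\qquad c^\top f(c)\ge(1-1/d)\max_{q\in K}c^\top q.$$

Both procedures below call $f$ on random objectives during training. Neither makes online queries.

### A. Learning a decision rule

Let $h_\nu$, $\nu\in\mathbb N^d$, be the orthonormal Hermite polynomials, and let $\deg\nu$ denote total degree.

**Algorithm 1.** The input is a degree $r\ge1$ and weights $\mu_0,\dots,\mu_r$.

1. Draw $N=(d+1)^rd^{24}$ independent objectives $c_i$ and compute each $f(c_i)$.
2. For $\deg\nu\le r$, set $\hat f_\nu=N^{-1}\sum_i f(c_i)h_\nu(c_i)$.
3. Return the rule $\pi(c)=(1-1/d)\sum_{\deg\nu\le r}\mu_{\deg\nu}\hat f_\nu h_\nu(c)$.

### B. Learning an ellipsoid

An inscribed ellipsoid is too conservative. In the cube $[-1,1]^d$, every inscribed ellipsoid earns at most $\sqrt d$, while $w(K)=d\sqrt{2/\pi}$. We therefore let the ellipsoid protrude in directions that are rarely selected. It may also be flat.

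**Algorithm 2.** Put $L=\lceil12\log_2d\rceil$ and $\mu_1=1/(8eL)$.

1. Run step 1 of Algorithm 1 with $r=1$. If the matrix $[c_1,\dots,c_N]$ has operator norm above $2\sqrt N$, return $E=\{0\}$.
2. Set $\mathbf A=(1-1/d)\mu_1N^{-1}\sum_if(c_i)c_i^\top$ and $\mathbf S=(\mathbf A\mathbf A^\top)^{1/2}$.
3. If $\operatorname{tr}\mathbf S\ge15\sqrt{\ln d}\,|\mathbf S|$, return $E=\sqrt{(\operatorname{tr}\mathbf S)/2}\;\mathbf S^{1/2}\mathbb B$. Otherwise return the longest segment $E=[-f(c_i),f(c_i)]$.

The decision for a new objective is its maximizer over $E$.

### C. Main results

**Notation 1:** For $0<\rho<1$, let

$$\chi=\begin{cases}\ln(1/\rho)&\text{for the general class},\\ (1-\rho)/\rho&\text{for the symmetric class}.\end{cases}$$

The letters $C$ and $\gamma$ denote positive absolute constants whose values may vary.

**Theorem 1.** *Let $d\ge2$. On either class, every method with memory $B$, $Q$ online queries and ratio $\rho$ satisfies*

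$$Q+1\ \ge\ (1-\rho)^6\,\frac{d^2}{\ln^2d}\,\exp\!\Big(-C\big(1+\chi+\sqrt{\chi\ln(Bd)}\,\big)\Big).\tag{3}$$

For fixed $\rho$, this gives $Q\ge d^{2-o(1)}$ whenever $B=d^{o(\log d)}$. The algorithm of [3] attains the same exponent with no stored model. The next theorem shows that the restriction on $B$ is the right one.

**Theorem 2.** *Let $d$ be sufficiently large and $d^{-1/4}\le\chi\le\gamma\ln d$. On either class, ratio $\rho$ with $Q=0$ requires memory at least $\exp(\gamma\ln^2d/\chi)$. With suitable inputs, Algorithm 1 attains ratio $\rho$ using at most $\exp(C\ln^2d/\chi)$ training queries. Its decision is infeasible with probability at most $d^{-10}$ over training and $c$.*

For example, when $d^{-1/4}\le\varepsilon\le1/2$, ratio $1-\varepsilon$ costs $d^{\Theta(\varepsilon^{-1}\log d)}$ in both memory and training queries.

**Theorem 3.** *(a) For sufficiently large $d$, Algorithm 2 uses polynomially many queries and arithmetic operations and has ratio $\gamma/\ln d$ on the symmetric class. Its decision is infeasible with probability at most $d^{-10}$ over training and $c$.*

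*(b) Fix $\beta\ge1$ and $0<\varepsilon\le1$, and let $d$ be sufficiently large in terms of both. A method with $B\le d^\beta$ and $Q\le d^{2-\varepsilon}$ has ratio at most $C\beta/(\varepsilon^2\ln d)$ on the symmetric class, and at most $d^{-\gamma\varepsilon^2/\beta}$ on the general class.*

Part (a) applies to (1) with Gaussian noise, given an exact oracle and Assumption 1 after centering and scaling. The hard bodies in the lower bounds are not claimed to have the form (1). They show that a better guarantee must use more than convexity and symmetry.

The idea behind Theorem 1 is as follows. A small block of variables $x$ carries the objective. Moving $x$ far in a direction $u$ is feasible only if the remaining variables correlate with a hidden vector that depends on $u$. This vector is a random polynomial in $u$ with too many coefficients to store. Each inequality contains only a very noisy copy of it, so it is also expensive to find online.

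## V. CONCLUSION

For Gaussian linear objectives over worst-case convex bodies, the scale at which a stored model replaces online optimization at a fixed ratio is $d^{\Theta(\log d)}$. At polynomial size on symmetric regions, improving the order of the ellipsoid's guarantee costs nearly as many queries as solving each instance afresh. The constant in the exponent of Theorem 2 remains open, as does the exact trade-off between $B$ and $Q$ within the quasi-polynomial range.

## APPENDIX

Call a law $P$ *strongly log-concave* if its density with respect to the standard Gaussian is log-concave. Marginals of such laws have the same property [16]. We use three standard facts about them [17]:

- **(F1)** The covariance of $P$ is at most $I$.
- **(F2)** For smooth $p>0$, $\mathbb E_P[p\ln(p/\mathbb E_Pp)]\le\frac12\mathbb E_P[p\,|\nabla\ln p|^2]$.
- **(F3)** For every law $P'$, $|\operatorname{mean}P'-\operatorname{mean}P|^2\le2\,\mathrm{KL}(P'\|P)$.

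Lemmas 1–4 are stated and proved in Appendix D.

### A. Proof for Theorem 1

**Step 1: parameters.** Put

$$\eta=\frac{\rho(1+\rho)}2,\quad\Delta=\frac{\rho(1-\rho)}8,\quad\theta=\sqrt{\chi\ln(Bd^2)},\quad r=\lceil\theta/\chi\rceil,$$

so that $\rho=\eta+4\Delta$. Lemma 1 gives a polynomial $\xi(t)=\sum_{j\ge r}\xi_jt^j$ with $t-\xi(t)\le\eta$ on $[-1,1]$. In the symmetric case it gives $|t-\xi(t)|\le\eta$. In both cases

$$\Lambda:=\max\Big\{1,\sum_j|\xi_j|\Big\}\le e^{C(1+r\chi)}.$$

For a large absolute constant $C_0$, set

$$k=\lceil4r(Bd^2)^{2/r}\rceil,\quad m=d-k,\quad H=k\ln d,\quad\sigma^2=\frac{\Delta^2d}{C_0\Lambda^2H}.\tag{4}$$

Since $\chi\ge\ln(1/\rho)\ge1-\rho$, we have

$$r\chi\le\theta+\chi,\qquad k\le5re^{2\theta}\le\frac{5e^{3\theta}}{1-\rho},\qquad\Delta\ge\frac{(1-\rho)e^{-\chi}}8.$$

Hence $\sigma^4$ is at least the right side of (3) for a suitable $C$.

Suppose for a contradiction that $T:=Q+1\le\sigma^4$. Then $\sigma\ge1$, so $d\ge C_0H/\Delta^2$. In particular $d$ is large, $m\ge d/2$ and $\Delta\ge\sqrt{C_0/d}$. Also $\sigma^2\le d$.

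**Step 2: a random body.** For unit $u\in\mathbb R^k$, define finite-dimensional vectors

$$\Phi(u)=\bigoplus_j\sqrt{|\xi_j|/\Lambda}\;u^{\otimes j},\qquad\Psi(u)=\bigoplus_j\operatorname{sign}(\xi_j)\sqrt{|\xi_j|/\Lambda}\;u^{\otimes j}.$$

Both have norm at most 1, and

$$\Lambda\,\Psi(u)^\top\Phi(u')=\xi(u^\top u'),\qquad|\Psi(u)^\top\Psi(u')|\le|u^\top u'|^r.\tag{5}$$

Let $\mathcal N$ be a $1/d$-net of the unit sphere of $\mathbb R^k$ with at most $(3d)^k$ points. List each of its points $n_0=Bd^3$ times, obtaining $u_1,\dots,u_n$. Since $k\ge8\ln(Bd^2)$, we have $n_0\le e^k$, and so $2n+1\le e^{2H}$.

Let $G$ be a standard Gaussian matrix with $m$ rows. Independently, let $a=(a_1,\dots,a_n)$ consist of independent standard Gaussian vectors in $\mathbb R^m$. Define

$$g_s=G\Psi(u_s)+\sigma a_s,\qquad\ell_s(x,y)=u_s^\top x-\frac{\Lambda}{\sqrt m}\,g_s^\top y,$$

$$K=\{(x,y/d^2):\ |x|\le1,\ |y|\le2,\ \ell_s(x,y)\le\eta+\Delta\text{ for all }s\}.$$

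In the symmetric case, also impose $-\ell_s\le\eta+\Delta$ for all $s$.

Let $\mathcal E$ be the event that all the vectors $G\Phi(u_s)$, $G\Psi(u_s)$ and $a_s$ have norm at most $2\sqrt m$, and that

$$\Big|\frac\Lambda m\,g_s^\top G\Phi(u)-\xi(u_s^\top u)\Big|\le\Delta\quad\text{for all $s$ and all }u\in\mathcal N.\tag{6}$$

Each norm condition fails with probability at most $e^{-m/2}$. The inner product in (6) is a sum of $m$ independent products of two jointly Gaussian variables, with variances at most $2\sigma^2$ and $1$. By (5) and Bernstein's inequality, each condition in (6) fails with probability at most

$$2\exp\!\big(-\gamma m\Delta^2/(\Lambda\sigma)^2\big)\le2e^{-\gamma C_0H/2}.$$

There are at most $e^{5H}$ conditions, so $\Pr(\mathcal E)\ge1-1/d$ when $C_0$ is large.

On $\mathcal E$, every point of $d^{-3}\mathbb B$ satisfies $|\ell_s|\le d^{-3}+4\Lambda\sigma/d\le\Delta$. Thus $d^{-3}\mathbb B\subseteq K\subseteq2\mathbb B$, and $d^3K$ belongs to the class. We suppress this scaling. Off $\mathcal E$, extend the method arbitrarily within its budgets.

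**Step 3: what the method must earn.** Split $c=(c',c'')\in\mathbb R^k\times\mathbb R^m$. Let $u\in\mathcal N$ be nearest to $c'/|c'|$, and put $\kappa=\mathbb E|c'|\ge\sqrt{k/2}$. Note that $u$ is independent of $|c'|$.

On $\mathcal E$, (6) shows that $x=u$, $y=G\Phi(u)/\sqrt m$ is feasible. Since $c''$ is centered and independent of $u$, it follows that $w(K)\ge(1-1/d)\kappa$.

Use one more query to test the method's decision, and replace it by $0$ if it is infeasible. Write the result as $(x,y/d^2)$ and set $Y=|c'|\,u^\top x$. Then $|Y|\le|c'|$, and the amount earned is at most $Y+|c'|/d+2|c''|/d^2$. Using (2) on $\mathcal E$, and $Y\ge-|c'|$ off $\mathcal E$, we obtain

$$\mathbb EY\ge(\rho-5/d)\kappa.\tag{7}$$

Fix a seed for which (7) holds. The method is now deterministic.

We also need to know that $\Psi(u)$ is well spread. The inner product of two independent uniform unit vectors has $2r$-th moment at most $(2r-1)!!/k^r\le(r/k)^r$. For an independent copy $u'$ of $u$, (5) therefore gives

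$$\big\|\mathbb E\Psi(u)\Psi(u)^\top\big\|_{\rm op}\le\big(\mathbb E(\Psi(u)^\top\Psi(u'))^2\big)^{1/2}\le\Big(\sqrt{\tfrac rk}+\tfrac2d\Big)^r\le\Big(\frac{4r}k\Big)^{r/2}\le\frac1{Bd^2}.\tag{8}$$

**Step 4: one objective with a fixed string.** For the analysis, record with every query the first violated linear inequality, or that none is violated. There are at most $e^{2H}$ possible responses, and the response determines the membership answer.

A *cell* is an event of positive probability of the form $\{g_s\in F_s\text{ for all }s\}$, with every $F_s$ convex. A response imposes halfspace conditions on individual vectors $g_s$. Thus every transcript of positive probability determines a cell.

Fix the string given to the second stage. Draw $(G,a)$ conditioned on a cell $\mathcal C$, and draw $c$ independently. Put $h=\ln(1/\Pr(\mathcal C))$. We claim that

$$\frac{\mathbb E[Y\mid\mathcal C]}\kappa\le\eta+\Delta+\frac{2\Lambda}{\sqrt m}\left(\sqrt{\frac{2h}{Bd^2}}+\sqrt{\frac{4TH}{\sigma^2}}+\sigma\sqrt{\frac{m+2h}{n_0}}\right).\tag{9}$$

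Let $\bar a_u$ be the average of the $n_0$ vectors $a_s$ with $u_s=u$. Averaging the corresponding inequalities at the feasible decision gives

$$u^\top x\le\eta+\Delta+\frac\Lambda{\sqrt m}\,y^\top\big(G\Psi(u)+\sigma\bar a_u\big).$$

Multiply by $|c'|$ and take expectations. The vector $y$ has norm at most 2 and is determined by $c$ and the transcript $\Pi$. We may therefore replace $G$ by $X'=\mathbb E[G\mid\mathcal C,c,\Pi]$. With $X=\mathbb E[G\mid\mathcal C]$, the three terms in (9) arise as follows.

- By (F3), $|X|^2\le2h$. Then (8) gives $\mathbb E|X\Psi(u)|^2\le2h/(Bd^2)$.
- For each fixed $c$, Lemma 2 gives $\mathbb E[|X'-X|^2\mid\mathcal C,c]\le4TH/\sigma^2$.
- For each fixed $u$, the vector $\sqrt{n_0}\,\bar a_u$ is an $m$-dimensional orthogonal projection of $(G,a)$. The cell is convex in $(G,a)$, so (F1) and (F3) give $\mathbb E[|\bar a_u|^2\mid\mathcal C]\le(m+2h)/n_0$.

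Cauchy–Schwarz and the independence of $u$ and $|c'|$ now prove (9).

**Step 5: the stored string.** Run the second stage on $M=Bd$ independent objectives $c_1,\dots,c_M$ over the same body, with transcripts $\Pi_1,\dots,\Pi_M$.

For a string $b$, let $P_b$ be the law of these objectives and transcripts when $b$ is supplied regardless of the body. Let $P_b'$ be their actual law given $W=b$. The latter arises by conditioning the former experiment on the event $\{W=b\}$. Hence $\mathrm{KL}(P_b'\|P_b)\le\ln(1/\Pr(W=b))$, and

$$\mathbb E\,\mathrm{KL}(P_W'\|P_W)\le B.\tag{10}$$

By the chain rule, there is an index $j$ at which the two conditional laws of $\Pi_j$, given $c_j$ and the earlier runs, have expected divergence at most $B/M=1/d$. By Pinsker's inequality, $|Y|\le|c'|$ and Cauchy–Schwarz, the two conditional means of $Y$ in run $j$ differ on average by at most $\sqrt{2k/d}\le2\kappa/\sqrt d$.

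Under $P_b$, conditioning on the earlier runs means conditioning $(G,a)$ on the cell determined by their transcripts. So (9) applies, with

$$h=\ln\frac1{P_W'(\Pi_{<j}\mid c_{<j})}+\ln\frac{P_W'(\Pi_{<j}\mid c_{<j})}{P_W(\Pi_{<j}\mid c_{<j})}.$$

Under the actual law, the mean of the first term is an entropy, and is at most $2HTM$. The mean of the second is at most $B$, by (10). Since $T\le\sigma^4$ and $\sigma^2\le d$,

$$\mathbb Eh\le3HTM\le3H\sigma^2Bd^2.$$

By Jensen's inequality, the bracket in (9) has mean at most $(\sqrt6+2+\sqrt7)\sigma\sqrt H\le8\sigma\sqrt H$. By (4), the last term of (9) then has mean at most $23\Delta/\sqrt{C_0}\le\Delta$.

Run $j$ satisfies (7), so

$$\rho-5/d\le\eta+2\Delta+2/\sqrt d.$$

This contradicts $\rho=\eta+4\Delta$ and $\Delta\ge\sqrt{C_0/d}$. ∎

### B. Proof for Theorem 2

In the stated range, $1-\rho\ge\chi/(1+\chi)\ge d^{-1/4}/2$ and $\rho\ge e^{-\chi}\ge d^{-\gamma}$.

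*Lower bound.* Setting $Q=0$ in (3) gives, for large $d$,

$$C\big(1+\chi+\sqrt{\chi\ln(Bd)}\big)\ge\tfrac13\ln d.$$

For small $\gamma$ this implies $\ln(Bd)\ge\ln^2d/(36C^2\chi)$. Since $\ln d\le\gamma\ln^2d/\chi$, the claim follows when $\gamma\le1/(72C^2)$.

*Upper bound.* Apply Lemma 3 to the point mass at $\sqrt\rho$, with $r=\lceil24\ln d/\ln(1/\rho)\rceil$. The ratio is at least $\sqrt\rho-3/d\ge\rho$. This gives $r=O(\ln d/\chi)$ for the general class. It does so for the symmetric class when $\rho\ge1/50$, because then $\ln(1/\rho)\ge\chi/50$.

For the symmetric class with $\rho<1/50$, use instead the measure of Lemma 4 with $r=\lceil16eL\rho\rceil\le L$. The ratio is at least $2\rho-3/d\ge\rho$, and again $r=O(\ln d/\chi)$.

In every case, training takes $(d+1)^rd^{O(1)}\le\exp(C\ln^2d/\chi)$ queries. ∎

### C. Proof for Theorem 3

**(a)** Let $\pi$ be the rule of Algorithm 1 on the same samples, with $r=1$ and the moments from Lemma 4. Then $\mathbf Ac=(\pi(c)-\pi(-c))/2$. By Lemma 3 and symmetry, $\Pr(\mathbf Ac\notin K)\le4d^{-14}$. Given the training data, $\mathbf Sc$ has the same law as $\mathbf Ac$. Moreover,

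$$\operatorname{tr}\mathbf S\ge\operatorname{tr}\mathbf A,\qquad\mathbb E\operatorname{tr}\mathbf A\ge\mu_1w(K)/2,\qquad\mathbb E(\operatorname{tr}\mathbf A)^2\le d^9.$$

The algorithm stops in step 1 with probability at most $e^{-N/8}$. Otherwise $|\mathbf S|=|\mathbf A|\le2\mu_1D$, where $D=\max_i|f(c_i)|$. In particular $E\subseteq d^{9/2}\mathbb B$.

If the test in step 3 succeeds, the quadratic-form tail bound [18, Lemma 1] gives $c^\top\mathbf Sc\ge(\operatorname{tr}\mathbf S)/2$ with probability at least $1-d^{-14}$. For $\mathbf S\ne0$, the maximizer over $E$ is

$$\sqrt{\frac{\operatorname{tr}\mathbf S}{2c^\top\mathbf Sc}}\;\mathbf Sc.$$

On that event it lies in $[0,\mathbf Sc]$ and has value at least $(\operatorname{tr}\mathbf S)/2$. The case $\mathbf S=0$ is trivial.

If the test fails, then $E\subseteq K$, $w(E)=\sqrt{2/\pi}\,D$, and $\operatorname{tr}\mathbf S\le30\mu_1\sqrt{\ln d}\,D\le D$.

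In both cases $w(E)\ge(\operatorname{tr}\mathbf S)/3$, so $\mathbb Ew(E)\ge\mu_1w(K)/6-o(1/d)$. The decision is infeasible with probability at most $5d^{-14}$. By Cauchy–Schwarz, discarding infeasible decisions costs at most $d^5\sqrt{5d^{-14}}$. Since $w(K)\ge1$, the ratio is at least $\mu_1/7$.

**(b)** Choose $\rho$ so that $\chi=\gamma\varepsilon^2(\ln d)/\beta$. For small $\gamma$, large $d$ and $B\le d^\beta$, the right side of (3) is at least $d^{2-\varepsilon/2}>Q+1$. Hence ratio $\rho$ is unattainable. Finally, $\rho=1/(1+\chi)$ in the symmetric case and $\rho=e^{-\chi}$ in the general case. ∎

### D. Lemmas and their proofs

**Lemma 1.** *Let $r\ge1$ be an integer and $\eta=\rho(1+\rho)/2$. There is a polynomial $\xi$ divisible by $t^r$, whose coefficients have absolute sum $\|\xi\|_1\le e^{C(1+r\chi)}$, such that on $[-1,1]$ we have $t-\xi(t)\le\eta$ in the general case and $|t-\xi(t)|\le\eta$ in the symmetric case.*

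*Proof.* In the general case take $\xi(t)=t^{2r}/\eta^{2r-1}$. It is nonnegative, and it is at least $t$ when $t\ge\eta$. Since $\eta\ge\rho^2$, we have $\|\xi\|_1\le\rho^{-4r}$.

In the symmetric case, given a polynomial $F:[-1,1]\to[0,1]$ and an integer $l\ge1$, put

$$\xi(t)=t\sum_{i=0}^{l}\binom{2l}iF(t)^i(1-F(t))^{2l-i}.$$

Then $(1-F)^l$ divides $\xi$, and $\|\xi\|_1\le(1+2\|F\|_1)^{2l}$. Markov's inequality for the binomial law gives

$$|t-\xi(t)|\le|t|\min\{1,2F(t)\}.$$

We choose $F$ in two ranges, using $\eta\ge\rho/2$ and $1-\eta\le\frac32(1-\rho)$.

If $\eta<4/5$, let $p$ be the least odd integer with $p\ge2/\eta$, so that $p=O(\chi)$. Take $l=r$ and $F(t)=(T_p(t)/(pt))^2$, where $T_p$ is the Chebyshev polynomial. Then $0\le F\le1$, $F(0)=1$ and $2|t|F(t)\le2/p\le\eta$. The Chebyshev recurrence gives $\|F\|_1\le9^p$.

If $\eta\ge4/5$, let $p$ be the largest even integer with $p\le\eta/(2(1-\eta))$, so that $1/p=O(\chi)$. Take $l=\lceil r/p\rceil$ and $F(t)=1-t^p$. The error is at most $\eta$ for $|t|\le\eta$. For $|t|>\eta$ it is at most $2p(1-\eta)\le\eta$.

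In both ranges $t^r$ divides $\xi$ and the coefficient bound follows. ∎

**Lemma 2.** *In the setting of Appendix A, draw $(G,a)$ conditioned on a cell $\mathcal C$. Let $\Pi$ be the transcript of a deterministic procedure making at most $T$ queries. Then*

$$\mathbb E\Big[\big|\mathbb E[G\mid\mathcal C,\Pi]-\mathbb E[G\mid\mathcal C]\big|^2\ \Big|\ \mathcal C\Big]\le4TH/\sigma^2.$$

*Proof.* Conditioned on $\mathcal C$, both the law of $G$ and the law of $a$ given $G$ are strongly log-concave. Up to a null set, the transcripts $\omega$ partition $\mathcal C$ into at most $e^{2TH}$ cells $\mathcal C_\omega$. Put

$$p_\omega(G)=\Pr(\mathcal C_\omega\mid G)/\Pr(\mathcal C\mid G).$$

This function is smooth and positive. Differentiating the Gaussian densities of the $g_s$ gives

$$\nabla_G\ln p_\omega=\frac1\sigma\sum_s\delta_s\Psi(u_s)^\top,\qquad\delta_s=\mathbb E[a_s\mid\mathcal C_\omega,G]-\mathbb E[a_s\mid\mathcal C,G].$$

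Given $G$, the vectors $a_s$ are independent on $\mathcal C$, and also on each $\mathcal C_\omega$. Evaluate $\delta_s$ at $\omega=\Pi$. For $s\ne s'$, these two independence properties yield

$$\mathbb E[\delta_s^\top\delta_{s'}\mid\mathcal C,G]=\operatorname{tr}\operatorname{Cov}(a_s,a_{s'}\mid\mathcal C,G)=0.$$

Applying (F3) to the law of $a$ given $G$ shows that $\sum_s|\delta_s|^2\le2\ln(1/p_\Pi(G))$. The right side has mean at most $4TH$. Summing (F2) over $\omega$ therefore bounds the mutual information:

$$I(G;\Pi\mid\mathcal C)\le\tfrac12\mathbb E\big[|\nabla_G\ln p_\Pi|^2\mid\mathcal C\big]\le\frac1{2\sigma^2}\mathbb E\Big[\sum_s|\delta_s|^2\Bigm|\mathcal C\Big]\le\frac{2TH}{\sigma^2}.$$

Now apply (F3) to the law of $G$ given $\mathcal C$ and average over $\Pi$. ∎

**Lemma 3.** *Let $\mu$ be a probability measure on $[-1,1]$ or, for the symmetric class, a signed measure of total variation at most 1. Suppose its moments satisfy $\mu_1\ge0$ and $|\mu_j|\le d^{-12}$ for $j>r$. For large $d$, Algorithm 1 with these moments has ratio at least $\mu_1-3/d$, and $\Pr(\pi(c)\notin K)\le2d^{-14}$.*

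*Proof.* With $g\sim N(0,I_d)$, define

$$\bar f(c)=\int\mathbb E_gf\big(tc+\sqrt{1-t^2}\,g\big)\,d\mu(t).$$

Convexity, together with symmetry in the signed case, gives $\bar f(c)\in K$. By Mehler's formula, this averaging multiplies each Hermite coefficient of degree $j$ by $\mu_j$.

Write $\pi=(1-1/d)(\bar f+z)$. The algorithm estimates at most $(d+1)^r$ coefficients. Each estimate is unbiased and has mean squared error at most $d^8/N$. Parseval's identity gives

$$\mathbb E|z|^2\le d^8d^{-24}+(d+1)^rd^8/N=2d^{-16}.$$

If $|z|\le1/d$, then $\pi\in(1-1/d)K+\mathbb B/d\subseteq K$. Markov's inequality gives the feasibility claim.

Unbiasedness in degree one gives

$$\mathbb Ec^\top\pi(c)=(1-1/d)\mu_1\mathbb Ec^\top f(c)\ge(\mu_1-2/d)w(K).$$

By Cauchy–Schwarz, discarding infeasible decisions costs at most $\sqrt d\,\big(d^4\sqrt{2d^{-14}}+\sqrt{2d^{-16}}\big)\le w(K)/d$. ∎

**Lemma 4.** *Let $1\le r\le L=\lceil12\log_2d\rceil$. There is a signed measure on $[-\frac12,\frac12]$ of total variation at most 1 with $\mu_1=r/(8eL)$ and $|\mu_j|\le d^{-12}$ for all $j>r$.*

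*Proof.* Let $P(t)=t-\sum_{r<j\le L}b_jt^j$, and let $\lambda$ be its supremum norm on $[-\frac12,\frac12]$. Bernstein's growth inequality gives, for complex $\zeta$,

$$|P(\zeta)|\le\lambda\big(2|\zeta|+\sqrt{1+4|\zeta|^2}\big)^L\le\lambda e^{2L|\zeta|}.$$

Cauchy's estimate on the circle $|\zeta|=j/(2L)$ yields $|b_j|\le\lambda(2eL/j)^j$. At $t_0=r/(4eL)$ we therefore have

$$t_0\le\lambda+\lambda\sum_{j>r}2^{-j}\le2\lambda.$$

So the function $t$ has distance at least $r/(8eL)$ from the span of $t^{r+1},\dots,t^L$.

The Hahn–Banach and Riesz theorems now give a signed measure of total variation at most 1 that annihilates this span and has first moment $r/(8eL)$. For $j>L$, its moments satisfy $|\mu_j|\le2^{-L}\le d^{-12}$. ∎
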